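\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,bbm,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pk}{\mathcal{P}_k}
\DeclareMathOperator{\Li}{L}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Rea}{Re}

\title{A Short Proof of the Stability of Phase Retrievable Super Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\'avez-Dom\'inguez and Isu proved that a super operator which separates orthogonal pairs of positive semidefinite operators of rank at most $k$ has a Lipschitz inverse, in the trace norm, on all positive semidefinite operators of rank at most $k$. For positive super operators they deduced stability in the Bures--Wasserstein distance, of H\"older type in general and of Lipschitz type when $k=1$.

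We give a short, self-contained proof with the same constants, over both the real and the complex field. The trace norm estimate comes from decomposing the limit of a minimizing sequence. The two Bures--Wasserstein estimates are cases of a single inequality, proved with one reflection. We also give a short proof of the spanning criteria of the same authors, without their block-diagonal hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

A quantum state is usually observed only after some process has acted on it, and the observation is never exact. It is therefore not enough to know that different inputs give different outputs: one also needs nearby outputs to come from nearby inputs. The model for such a statement comes from Frame Theory. If the magnitudes $(|\pair{y_a}{x}|)_{a\in\Sigma}$ determine each vector $x$ of a finite-dimensional Hilbert space up to a phase, then they do so in a Lipschitz manner \cite{BZ,CCD}. These magnitudes carry the same information as the image of $xx^*$ under a linear map. This suggests allowing any \emph{super operator}, that is, any linear map $\Phi:\Li(\X)\to\Li(\Y)$, and any input in the set $\Pk$ of positive semidefinite operators of rank at most $k$. One calls $\Phi$ \emph{$\Pk$-phase retrievable} when it is injective on $\Pk$.

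The main result of Ch\'avez-Dom\'inguez and Isu \cite{CDI} is that stability remains automatic in this generality. It has three parts.
\begin{enumerate}[(I)]
\item Phase retrievability can be tested on pairs with orthogonal supports, and it is equivalent to Lipschitz stability in the trace norm \cite[Thms.~7.2 and 7.9]{CDI}.
\item If $\Phi$ is positive, phase retrievability implies $\frac12$-H\"older stability in the Bures--Wasserstein distance on bounded subsets of $\Pk$ \cite[Cor.~9.3]{CDI}.
\item If moreover $k=1$, the stability in that distance is Lipschitz \cite[Thm.~9.4]{CDI}.
\end{enumerate}
Their argument imports four results: a Weyl-type eigenvalue inequality, an unnormalized Fuchs--van de Graaf inequality, the Powers--St{\o}rmer inequality, and the formula for the trace distance between operators of rank one. The proof below quotes none of them. Its tools are the spectral theorem, the polar decomposition, the Cauchy--Schwarz inequality, and the compactness of spheres.

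Several special cases have been treated elsewhere. For quantum measurements, the criterion in (I) appears in \cite[Cor.~3]{CHST} as a count of positive and negative eigenvalues. Stability in norm for Hermitian measurements is \cite[Prop.~4.1]{BD}. In rank one, the reduction to orthogonal pairs for frames is in \cite{AAFG}. More recently, \cite[Thm.~3.1]{HL} records stability in norm for channels on pure states, and \cite[Thm.~1.11 and Prop.~2.4]{NPSY} treat the recovery of vectors from operator measurements. We know of no proof of all of (I)--(III) besides that of \cite{CDI}.

The contributions of this note are as follows.
\begin{enumerate}[(a)]
\item We obtain (I), with its optimal constant, from one limiting argument (Theorem \ref{thm: norm}). The ingredients here are familiar, and the saving comes from decomposing only the limit.
\item We obtain (II) and (III) together (Theorem \ref{thm: BW}). This is the main simplification. The Powers--St{\o}rmer inequality and the separate computation in rank one are both replaced by a single reflection (Lemma \ref{lem: reflection}). The resulting inequality also gives Lipschitz stability in every rank for well-conditioned inputs.
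\item The identity used in (b) also yields the spanning criteria of \cite[Thms.~5.7 and 5.9]{CDI}, for every super operator that commutes with the adjoint (Theorem \ref{thm: span}). This is not needed for (I)--(III).
\end{enumerate}
The origins of the individual ideas are given in Remarks \ref{rem: credit norm}, \ref{rem: credit BW} and \ref{rem: blocks}.

\section{Notation and preliminaries}

Throughout, $k\ge1$ is an integer, and $\X,\Y$ are nonzero finite-dimensional Hilbert spaces over $\F\in\{\mathbb{R},\mathbb{C}\}$. We write $\Li(\X)$, $\Herm(\X)$ and $\Pos(\X)$ for the linear, Hermitian and positive semidefinite operators on $\X$. Operators carry the inner product $\pair{A}{B}=\Tr(A^*B)$ and the Schatten norms $\n{\cdot}_p$, and $\n{\Phi}_{1\to1}$ is the operator norm of $\Phi$ for the trace norms. A positive super operator maps $\Pos(\X)$ into $\Pos(\Y)$, and this is all that we use about it.

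In \cite{CDI}, phase retrievability is defined by asking that finitely many functionals $\rho\mapsto\pair{\mu(a)}{\Phi(\rho)}$, with $\mu(a)\in\Li(\Y)$, separate the points of $\Pk$. This is the same as injectivity on $\Pk$, since the $\mu(a)$ may be taken to be a basis.

By the spectral theorem, a Hermitian operator $H$ has a \emph{Jordan--Hahn decomposition} $H=P-Q$ with $P,Q\ge0$ and $PQ=0$, and
\begin{equation}\label{eqn: duality}
\n{H}_1=\max\{\pair{J}{H} : J=J^*,\ \n{J}_\infty\le1\}.
\end{equation}
The elements of $\Pk$ are the operators $\rho=UU^*$ with $U\in\Li(\F^k,\X)$. The smallest eigenvalue of $U^*U$ is then $\lambda_k(\rho)$, the $k$th largest eigenvalue of $\rho$ (understood to be $0$ if $k>\dim\X$). For $U,V\in\Li(\F^k,\X)$ and $J\in\Herm(\X)$, expanding gives
\begin{equation}\label{eqn: polarization}
UU^*-VV^*=\tfrac12(XY^*+YX^*),\qquad \pair{J}{UU^*-VV^*}=\Rea\pair{JX}{Y},
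\end{equation}
where $X=U+V$ and $Y=U-V$.

Finally, the fidelity and the Bures--Wasserstein distance of $\rho,\sigma\ge0$ are
\[
F(\rho,\sigma)=\Tr\sqrt{\sqrt\rho\,\sigma\sqrt\rho},\qquad
d_{BW}(\rho,\sigma)=\sqrt{\Tr\rho+\Tr\sigma-2F(\rho,\sigma)}.
\]

\section{Stability with respect to the trace norm}

We show that the smallest relative separation achieved by a super operator on $\Pk$ occurs at an orthogonal pair. All of (I) follows from this.

\begin{theorem}\label{thm: norm}
Let $\Phi:\Li(\X)\to\Li(\Y)$ be a super operator. The infimum
\[
\epsilon=\inf\{\n{\Phi(\rho-\sigma)}_1 : \rho,\sigma\in\Pk,\ \n{\rho-\sigma}_1=1\}
\]
is attained at a pair with $\rho\sigma=0$. Consequently, the following are equivalent:
\begin{enumerate}[(a)]
\item $\Phi$ is $\Pk$-phase retrievable.
\item $\Phi(P)\ne\Phi(Q)$ whenever $P,Q\in\Pk$ satisfy $PQ=0$ and are not both zero.
\item There is $K>0$ such that $\n{\rho-\sigma}_1\le K\n{\Phi(\rho)-\Phi(\sigma)}_1$ for all $\rho,\sigma\in\Pk$.
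\end{enumerate}
When they hold, the least such $K$ is $1/\epsilon$.
\end{theorem}

\begin{proof}
Take a minimizing sequence $\rho_j-\sigma_j$. It lies on the unit sphere, so we may assume that it converges. Let $P-Q$ be the Jordan--Hahn decomposition of its limit. It suffices to show that $P,Q\in\Pk$.

Suppose that $\rank(P)>k$. As $\ker(\rho_j)$ has codimension at most $k$, it contains a unit vector $z_j\in\range(P)$. Along a subsequence $z_j$ converges to a unit vector $z\in\range(P)$, and
\[
0<\pair{z}{(P-Q)z}=\lim_j\pair{z_j}{(\rho_j-\sigma_j)z_j}=-\lim_j\pair{z_j}{\sigma_jz_j}\le0,
\]
a contradiction. Hence $P\in\Pk$, and by symmetry $Q\in\Pk$.

Thus (b) implies $\epsilon>0$, which by homogeneity is (c) with least constant $1/\epsilon$. Clearly (c) implies (a). Finally (a) implies (b), because $P=Q$ and $PQ=0$ force $P=Q=0$.
\end{proof}

\begin{remark}\label{rem: credit norm}
The description of differences of low-rank states by their numbers of positive and negative eigenvalues is in \cite[Lemmas 1 and 2]{CHST}. Minimizing over normalized differences is a standard device, see \cite[Thm.~3.1]{HL}. In \cite{CDI} one first bounds the ranks of the Jordan--Hahn parts of every difference, then minimizes over orthogonal pairs, and then transfers the minimum to all pairs. Applying the usual dimension count directly to the limit merges these three steps.
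\end{remark}

\begin{remark}
The variants in \cite[Secs.~7 and 8]{CDI} follow at once. The quantity $\epsilon$ is a $1$-Lipschitz function of $\Phi$ for the norm $\n{\cdot}_{1\to1}$, so phase retrievability survives small perturbations. If all $\rho_j$ and $\sigma_j$ commute with a unitary representation then so do $P$ and $Q$, which gives the version with symmetries. A measurement $\mu$ corresponds to the super operator sending $\rho$ to the diagonal matrix with entries $\pair{\mu(a)}{\rho}$.
\end{remark}

\section{Stability with respect to the Bures--Wasserstein distance}

To change metrics we need to bound the trace distance from above on the outputs, and from below on the inputs. Both bounds come from \eqref{eqn: polarization}. The first is the Cauchy--Schwarz inequality, and for the second we choose $J$ so that $JX$ is a multiple of $Y$.

\begin{lemma}\label{lem: reflection}
Let $\rho,\sigma\in\Pk$, and put $d=d_{BW}(\rho,\sigma)$ and $m=\lambda_k(\rho)+\lambda_k(\sigma)$. Then
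\[
d\max\{d,\sqrt m\}\le\n{\rho-\sigma}_1\le d\,\big(\sqrt{\Tr\rho}+\sqrt{\Tr\sigma}\big).
\]
\end{lemma}

\begin{proof}
Write $\rho=UU^*$ and $\sigma=VV^*$ with $U,V\in\Li(\F^k,\X)$. By the polar decomposition, we may multiply $V$ on the right by a unitary so that $U^*V\ge0$. Since $\n{M}_1=\Tr\sqrt{M^*M}=\Tr\sqrt{MM^*}$ for every operator $M$,
\[
\Tr(U^*V)=\n{U^*V}_1=\Tr\sqrt{V^*\rho V}=\n{\sqrt\rho\,V}_1=F(\rho,\sigma).
\]
So, with $X=U+V$ and $Y=U-V$, we have $\n{Y}_2=d$. By \eqref{eqn: duality}, \eqref{eqn: polarization} and Cauchy--Schwarz,
\[
\n{\rho-\sigma}_1\le\n{X}_2\n{Y}_2\le(\n{U}_2+\n{V}_2)\,d,
\]
which is the upper bound.

For the lower bound, assume $d>0$ and put $c=\max\{1,\sqrt m/d\}$. As $U^*V\ge0$, the operator $X^*Y=U^*U-V^*V$ is Hermitian, and
\[
Y^*Y\le U^*U+V^*V\le X^*X.
\]
Also $(m/d^2)Y^*Y\le m\mathbbm{1}\le U^*U+V^*V$. Hence $c^2Y^*Y\le X^*X$, and we can define $A,B:\F^k\to\X\oplus\F^k$ by
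\[
A=\begin{pmatrix}X\\0\end{pmatrix},\qquad
B=\begin{pmatrix}cY\\ \sqrt{X^*X-c^2Y^*Y}\end{pmatrix}.
\]
Then $A^*A=B^*B$ and $A^*B=B^*A$, so $(A+B)^*(A-B)=0$. The orthogonal reflection across $\range(A+B)$ therefore fixes $A+B$ and negates $A-B$, so it sends $A$ to $B$. Its upper left block $J\in\Li(\X)$ is a Hermitian contraction with $JX=cY$. By \eqref{eqn: duality} and \eqref{eqn: polarization},
\[
\n{\rho-\sigma}_1\ge\Rea\pair{JX}{Y}=cd^2=d\max\{d,\sqrt m\}.\qedhere
\]
\end{proof}

Statements (II) and (III) now correspond to the two entries of the maximum.

\begin{theorem}\label{thm: BW}
Let $\Phi:\Li(\X)\to\Li(\Y)$ be positive and $\Pk$-phase retrievable. Let $K$ be as in Theorem \ref{thm: norm}, and put $C=K\sqrt{2\n{\Phi}_{1\to1}}$. For all $\rho,\sigma\in\Pk$, with $d$ and $m$ as in Lemma \ref{lem: reflection},
\begin{equation}\label{eqn: main}
\begin{aligned}
d\max\{d,\sqrt m\}\le\n{\rho-\sigma}_1
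&\le K\,d_{BW}(\Phi(\rho),\Phi(\sigma))\big(\n{\Phi(\rho)}_1^{1/2}+\n{\Phi(\sigma)}_1^{1/2}\big)\\
&\le C\,d_{BW}(\Phi(\rho),\Phi(\sigma))\sqrt{\Tr\rho+\Tr\sigma}.
\end{aligned}
\end{equation}
In particular:
\begin{enumerate}[(a)]
\item If $\Tr\rho,\Tr\sigma\le L$, then $d_{BW}(\rho,\sigma)^2\le C\sqrt{2L}\;d_{BW}(\Phi(\rho),\Phi(\sigma))$.
\item If $k=1$, then $d_{BW}(\rho,\sigma)\le C\,d_{BW}(\Phi(\rho),\Phi(\sigma))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first inequality in \eqref{eqn: main} is the lower bound of Lemma \ref{lem: reflection}. The second is Theorem \ref{thm: norm}, followed by the upper bound of the lemma for $\Phi(\rho),\Phi(\sigma)\in\Pos(\Y)$, with $\dim\Y$ in place of $k$. The third follows from $\sqrt s+\sqrt t\le\sqrt{2(s+t)}$ and the definition of $\n{\Phi}_{1\to1}$. Part (a) is immediate. If $k=1$ then $m=\Tr\rho+\Tr\sigma$, and cancelling $\sqrt m$ gives (b); in the case $m=0$ we have $\rho=\sigma=0$.
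\end{proof}

\begin{remark}
For any $k$ and $\eta>0$, the same cancellation gives Lipschitz stability with constant $C/\sqrt\eta$ on the set $\{\rho\in\Pk:\lambda_k(\rho)\ge\eta\Tr\rho\}$. Rank one is special only in that $\eta=1$ imposes no restriction there.

In general the exponent in (a) cannot be improved. On $\Li(\F^2)$, consider the positive injective map $\Phi(M)=M+\Tr(M)\mathbbm{1}$ and the inputs $\operatorname{diag}(1,0)$ and $\operatorname{diag}(1,t)$, with $t>0$. They are at distance $\sqrt t$, while their images $\operatorname{diag}(2,1)$ and $\operatorname{diag}(2+t,1+2t)$ are at distance $O(t)$. For the failure of Lipschitz stability for measurements, see \cite[Thm.~4.9]{BD}.
\end{remark}

\begin{remark}\label{rem: credit BW}
Choosing factors with $U^*V\ge0$ is the standard argument behind Uhlmann's theorem \cite{U,BJL}. The upper bound in Lemma \ref{lem: reflection}, its proof, and the inequality $d^2\le\n{\rho-\sigma}_1$ are classical \cite{Bu,FvdG}. Testing \eqref{eqn: polarization} against a well-chosen $J$ is the idea of Powers and St{\o}rmer \cite{PS}, who use the factors $\sqrt\rho$ and $\sqrt\sigma$. The existence of our $J$ is a finite-dimensional case of Krein's extension theorem for Hermitian contractions \cite{Kr}, proved above by means of a block Householder reflection \cite{SP}. Lower bounds of the same shape for the Frobenius norm, with other constants, are known in low-rank optimization \cite{TBSSR,GJZ}. What we add is the use of the reflection to get both trace norm lower bounds at once.
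\end{remark}

\section{Spanning criteria for $\Pk$-phase retrievability}

Taking $J$ in the range of $\Phi^*$ in \eqref{eqn: polarization} gives the analogues of the complement property found in \cite{CDI}. In this section, dimensions of spaces of operators are real, and their orthogonal complements refer to $\Rea\pair{\cdot}{\cdot}$. Let $h(j)=\dim\Herm(\F^j)$, which is $j^2$ over $\mathbb{C}$ and $j(j+1)/2$ over $\mathbb{R}$.

\begin{theorem}\label{thm: span}
Let $n=\dim_\F\X$, and let $\Phi:\Li(\X)\to\Li(\Y)$ be a super operator with $\Phi(M^*)=\Phi(M)^*$ for all $M$. For $X\in\Li(\F^k,\X)$, put
\[
S_X=\{\Phi^*(G)X:G\in\Herm(\Y)\},\qquad N_X=\{Y\in\Li(\F^k,\X):XY^*+YX^*=0\}.
\]
The following are equivalent:
\begin{enumerate}[(a)]
\item $\Phi$ is $\Pk$-phase retrievable.
\item $S_X^\perp=N_X$ for every $X$.
\item $\dim S_X\ge h(n)-h(n-r)$ for every $X$, where $r=\rank(X)$.
\end{enumerate}
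\end{theorem}

\begin{proof}
If $G$ is Hermitian then so is $\Phi^*(G)$, and \eqref{eqn: polarization} gives $2\Rea\pair{\Phi^*(G)X}{Y}=\pair{G}{\Phi(XY^*+YX^*)}$. Since $\Phi(XY^*+YX^*)$ is Hermitian,
\begin{equation}\label{eqn: perp}
S_X^\perp=\{Y:\Phi(XY^*+YX^*)=0\}\supseteq N_X.
\end{equation}

(a)$\iff$(b): By \eqref{eqn: polarization}, the operators $XY^*+YX^*$ are exactly the elements of $\Pk-\Pk$. So equality in \eqref{eqn: perp} for all $X$ means that $\ker(\Phi)\cap(\Pk-\Pk)=\{0\}$.

(b)$\iff$(c): By \eqref{eqn: perp} we have $S_X\subseteq N_X^\perp$, so it suffices to compute $\dim N_X^\perp$. Applying \eqref{eqn: perp} to the identity map shows that $N_X^\perp$ is the range of $J\mapsto JX$ on $\Herm(\X)$. The kernel of this map consists of the Hermitian operators supported on $\ker(X^*)$, a space of dimension $n-r$ over $\F$. Hence $\dim N_X^\perp=h(n)-h(n-r)$.
\end{proof}

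\begin{remark}\label{rem: blocks}
The bound in (c) equals $r(2n-r)$ over $\mathbb{C}$ and $r(n-\frac{r-1}{2})$ over $\mathbb{R}$. The maps in \cite[Thms.~5.7 and 5.9]{CDI} are block-diagonal, with blocks $\rho\mapsto\Tr_{\mathcal Z}(A_a\rho A_a^*-B_a\rho B_a^*)$. For them, $S_X$ is the real span of the operators
\[
\big(A_a^*(\mathbbm{1}_{\mathcal Z}\otimes G)A_a-B_a^*(\mathbbm{1}_{\mathcal Z}\otimes G)B_a\big)X,\qquad a\in\Sigma,\ G=G^*,
\]
which is also the range of the map $T_X$ considered there. Those two theorems are therefore special cases. Earlier criteria of this kind include \cite[Thm.~4]{BCMN} for frames and \cite[Thm.~4.14]{BD} for Hermitian measurements.
\end{remark}

\section*{Generative AI disclosure}
This note, including its proofs, was written by an AI system.

\end{document}
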